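\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\AL}{\operatorname{AL}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\Ms}{\operatorname{M}^{\star}(T,\Hcal)}
\newcommand{\Rs}{\operatorname{R}^{\star}(T,\Hcal)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}

\title{Apple Tasting: Short Proofs of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
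\maketitle

\begin{abstract}
Under \emph{apple tasting} feedback, an online classifier is shown a label only in the rounds where it predicts $1$. \citet{raman} determined the minimax number of mistakes in the realizable setting through the Effective width, and the minimax regret in the agnostic setting, up to a logarithmic factor, through the Littlestone dimension. We give short, self-contained proofs of both theorems, with better constants. The main observation is that if each $1$-edge of a Littlestone tree costs $k$, then the Effective width minus one is the rate at which the resulting dimension grows with $k$. The realizable upper and lower bounds then each reduce to a one-step calculation with a coin of bias $1/(k+1)$. The agnostic upper bound follows from the case $k=1$ of the same splitting inequality, through a single potential function and without constructing experts.
\end{abstract}

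\section{Introduction}

In apple tasting, a learner classifies a stream of instances as $0$ or $1$ and pays for every wrong answer. Predicting $1$ (tasting) reveals the true label, while predicting $0$ reveals nothing. The model is due to \citet{hll-apple}, who related its realizable case to the trade-off between false positives and false negatives under full information.

\citet{raman} gave a combinatorial account of the problem. Their main result (Theorem 2 there) states that the minimax expected number of mistakes over $T$ realizable rounds satisfies
\begin{equation}\label{eq:source}
\frac18\min\Bigl\{\max\Bigl\{\sqrt{(\W(\Hcal)-1)T},\,\Ld(\Hcal)\Bigr\},\,T\Bigr\}
\le \Ms\le \AL_{\W(\Hcal)}(\Hcal)+2\sqrt{(\W(\Hcal)-1)T}.
\end{equation}
Here $\Ld$ is the Littlestone dimension, $\AL_w$ is the Apple Littlestone dimension at width $w$, and $\W$ is the Effective width. Their second result (Theorem 8 there) places the agnostic minimax regret between $\sqrt{\Ld(\Hcal)T/8}$ and $3\sqrt{\Ld(\Hcal)T\ln T}$. We reprove both results from the definitions.

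\begin{itemize}
\item[(1)] We prove the upper bound in \eqref{eq:source} by summing one inequality over the rounds. Our learner stores only its version space. The original proof builds a full-information learner with a changing width budget, bounds its two kinds of mistakes by separate arguments, and converts it into an apple tasting learner using a negative binomial estimate. None of these steps is needed here.

\item[(2)] We prove the lower bound in \eqref{eq:source}, with $1/4$ in place of $1/8$, using one random stream that is hard for every learner. This replaces a path built by recursively simulating the learner, the case analysis of that path, and a separate appeal to the full-information lower bound.

\item[(3)] We bound the agnostic regret by $2\sqrt{dT\ln(eT/d)}$, where $1\le d=\Ld(\Hcal)\le T$, again by summing one inequality. This replaces both the second-order analysis of the algorithm EXP4.AT and the construction of experts that cover $\Hcal$.
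\end{itemize}

For (1) and (2), we trade the two parameters of an apple tree, width and depth, for a single cost: a $0$-edge costs $1$ and a $1$-edge costs $k$. This is the natural price, since a learner that tastes with probability $1/(k+1)$ misses $k$ positive examples, on average, for each one that it sees. The resulting dimension $\Ld_k$ satisfies
\[
k(\W(\Hcal)-1)\le \Ld_k(\Hcal)\le k(\W(\Hcal)-1)+\AL_{\W(\Hcal)}(\Hcal)\qquad(k\ge1),
\]
and \eqref{eq:source} comes from balancing $\Ld_k(\Hcal)$ against $T/k$. For (3), we run exponential weights directly on the cells into which the instances cut $\Hcal$, and we estimate only the advantage of predicting $1$ over predicting $0$.

\subsection{Related Works}

Our statements are those of \citet{raman}, slightly sharpened, and theirs are the only earlier proofs of them that we know. \citet{chase} later treated deterministic learners, and \citet{devale} used EXP4.AT in a self-directed version of the problem.

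Several of our tools are borrowed. Full-information learning with unequal mistake costs goes back to \citet{hll-linear}, and $\Ld_k$ is essentially the weighted Littlestone dimension that \citet{balcan} use for linear mistake costs. Algorithm~\ref{alg:real} combines a cost-sensitive form of the Standard Optimal Algorithm of \citet{littlestone} with the constant-rate tasting of \citet{hll-apple}. Repeating each example of a path in a block is taken from \citet{raman}, and random paths are standard in full-information lower bounds \citep{bendavid,filmus}. What we add is the comparison of $\Ld_k$ with the Effective width, and the direct use of $\Ld_k$ on both sides of the apple tasting game.

In the agnostic setting, summing exponentials of Littlestone dimensions over a family of subclasses is an idea of \citet{daniely}, who used it for multiclass bandit feedback. \citet{attias} run exponential weights on realizable label prefixes under full information. Importance-weighted exponential weights is due to \citet{auer}. Our estimator is in the spirit of \citet{antos}, who reduce two-action partial monitoring games to bandits. The agnostic lower bound is due to \citet{bendavid}.

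\section{Preliminaries}

\subsection{Notation}

Throughout, $\Hcal\subseteq\{0,1\}^{\Xcal}$ is a nonempty class and $\N=\{1,2,\dots\}$. For $V\subseteq\Hcal$, write $V^y_x=\{h\in V:h(x)=y\}$. We use $\E_t$ and $\mathbb{P}_t$ to condition on all rounds before round $t$.

\subsection{Online Classification and Apple Tasting}

An adversary fixes a stream $(x_1,y_1),\dots,(x_T,y_T)$ in $\Xcal\times\{0,1\}$, whose length $T\in\N$ is known to the learner. In round $t$ the learner sees $x_t$, outputs a possibly random $\hat y_t\in\{0,1\}$, and is told $y_t$ if and only if $\hat y_t=1$. Its expected regret is
\[
\E\sum_{t=1}^T\ind\{\hat y_t\ne y_t\}-\min_{h\in\Hcal}\sum_{t=1}^T\ind\{h(x_t)\neq y_t\}.
\]
Let $\Rs$ be the infimum over learners of the supremum of this quantity over streams. Define $\Ms$ in the same way using only \emph{realizable} streams, those labeled by some $h\in\Hcal$. On such streams the regret is the number of mistakes.

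\subsection{Trees and Combinatorial Dimensions}

A \emph{tree} is a finite rooted binary tree in which each internal node carries an instance and has a $0$-edge and a $1$-edge. Each edge thus specifies a labeled example. We name a node by the binary string that leads to it. A class $V$ \emph{shatters} a tree if the examples on each root-to-leaf path agree with some $h\in V$. In particular, $V$ shatters the one-node tree exactly when $V\ne\emptyset$. The \emph{Littlestone dimension} $\Ld(V)$ is the supremum of the depths of complete trees shattered by $V$.

\begin{definition}[Apple Littlestone dimension and Effective width; \citealp{raman}]
An \emph{apple tree} of width $w\in\N$ and depth $d\ge0$ is a tree whose internal nodes are exactly the strings of length less than $d$ with fewer than $w$ ones. Let $\AL_w(\Hcal)$ be the supremum of the depths of apple trees of width $w$ shattered by $\Hcal$. Let $\W(\Hcal)$ be the least $w$ with $\AL_w(\Hcal)<\infty$, or $\infty$ if there is none.
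\end{definition}

\begin{definition}[Weighted Littlestone dimension]
Fix a real $k>0$. A $0$-edge costs $1$, a $1$-edge costs $k$, and the cost of a node is the total cost of the path to it. Let $\Ld_k(V)$ be the supremum, over all trees shattered by $V$, of the cost of the cheapest leaf, with $\Ld_k(\emptyset)=-\infty$.
\end{definition}

The dimension $\Ld_k$ is monotone under inclusion and nonnegative on nonempty classes. Also $\Ld_1=\Ld$, since a tree whose leaves all have depth at least $d$ can be cut down to a complete tree of depth $d$. The next lemma contains all the combinatorics that we need.

\begin{lemma}[Splitting and Comparison]\label{lem:struct}
Let $V\subseteq\Hcal$, $x\in\Xcal$, $k>0$ and $w\in\N$. Then:
\begin{enumerate}
\item[(i)] $\Ld_k(V)\ge\min\{1+\Ld_k(V_x^0),\ k+\Ld_k(V_x^1)\}$.
\item[(ii)] $\Ld_k(\Hcal)\le\AL_w(\Hcal)+k(w-1)$.
\item[(iii)] $\Ld_k(\Hcal)\ge\min\{\AL_w(\Hcal),\,kw\}$ if $k\ge1$.
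\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $V_x^0$ or $V_x^1$ is empty, there is nothing to prove. Otherwise, join any two trees that they shatter under a root carrying $x$.

(ii) Let $d=\AL_w(\Hcal)<\infty$, and suppose that all leaves of a shattered tree cost more than $d+k(w-1)$. Strings of length at most $d$ with fewer than $w$ ones are too cheap to be leaves, so by induction on length they are all internal nodes. With their children they form a shattered apple tree of width $w$ and depth $d+1$, a contradiction.

(iii) A leaf of an apple tree of width $w$ and depth $d$ has length $d$ or contains $w$ ones, so it costs at least $\min\{d,kw\}$.
\end{proof}

\section{Realizable Learnability}

The following theorem implies \eqref{eq:source}, by taking $w=\W(\Hcal)$. When $\W(\Hcal)=\infty$, the upper bound in \eqref{eq:source} is vacuous.

\begin{theorem}[Realizable Learnability]\label{thm:real}
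For every $\Hcal$ and $T$,
\[
\frac14\min\Bigl\{\max\Bigl\{\sqrt{(\W(\Hcal)-1)T},\,\Ld(\Hcal)\Bigr\},\,T\Bigr\}
\le \Ms\le \inf_{w\in\N}\Bigl\{\AL_w(\Hcal)+2\sqrt{(w-1)T}\Bigr\}.
\]
\end{theorem}

Since $\Ms\le T$, the trichotomy of \citet{raman} follows at once.

\begin{corollary}[Trichotomy]
Fix $\Hcal$ with $|\Hcal|\ge2$. Then $\Ms$ is $\Theta(1)$ if $\W(\Hcal)=1$, is $\Theta(\sqrt T)$ if $1<\W(\Hcal)<\infty$, and is $\Theta(T)$ if $\W(\Hcal)=\infty$.
\end{corollary}

\subsection{Upper Bound in the Realizable Setting}

\begin{lemma}[Realizable Upper Bound]\label{lem:up}
For every real $k>0$, we have $\Ms\le\Ld_k(\Hcal)+\frac{T}{k+1}$.
\end{lemma}

By Lemma~\ref{lem:struct}(ii), the right side is at most $\AL_w(\Hcal)+k(w-1)+T/k$. Taking the infimum over $k>0$ and $w\in\N$ gives the upper bound of Theorem~\ref{thm:real}.\footnote{An example in Appendix G of \citet{raman} takes $\AL_w(\Hcal)=0$ for $w>\Ld(\Hcal)$, whereas their Lemma 1 and our definition give $\Ld(\Hcal)$. The bound holds under that reading too. Indeed, $\Ld_k\le k\Ld$ for $k\ge1$, so Lemma~\ref{lem:up} and the trivial bound $T$ give $\Ms\le2\sqrt{\Ld(\Hcal)T}$.}

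\begin{algorithm}[ht]
\caption{Realizable Apple Tasting}\label{alg:real}
\KwIn{$k>0$ with $\Ld_k(\Hcal)<\infty$}
Set $V\leftarrow\Hcal$.

\For{$t=1,\dots,T$}{
Receive $x_t$. Call the round \emph{safe} if $\Ld_k(V^0_{x_t})\le\Ld_k(V)-1$.

Predict $\hat y_t=1$ with probability $1$ if the round is safe, and with probability $\frac1{k+1}$ if not.

If $\hat y_t=1$, observe $y_t$ and set $V\leftarrow V_{x_t}^{y_t}$.
}
\end{algorithm}

\begin{proof}
Assume $\Ld_k(\Hcal)<\infty$, run Algorithm~\ref{alg:real} on a realizable stream, and let $\Delta_t\ge0$ be the decrease of $\Ld_k(V)$ in round $t$. The target hypothesis never leaves $V$, so $\sum_t\Delta_t\le\Ld_k(\Hcal)$. It therefore suffices to show that
\[
\mathbb{P}_t(\hat y_t\ne y_t)\le\E_t\Delta_t+\frac1{k+1}.
\]
In a safe round, a mistake reveals $y_t=0$, and then $\Delta_t\ge1$. In an unsafe round with $y_t=0$, a mistake has probability $\frac1{k+1}$. In an unsafe round with $y_t=1$, Lemma~\ref{lem:struct}(i) gives $\Ld_k(V^1_{x_t})\le\Ld_k(V)-k$. Hence $\E_t\Delta_t\ge\frac{k}{k+1}$, which is the probability of a mistake.
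\end{proof}

\subsection{Lower Bound in the Realizable Setting}

We now hand the same coin to the adversary.

\begin{lemma}[Realizable Lower Bound]\label{lem:low}
If $k,n\in\N$ satisfy $n\le\Ld_k(\Hcal)$ and $nk\le T$, then $\Ms\ge n/2$.
\end{lemma}

The case $k=1$ gives $\Ms\ge\frac12\min\{\Ld(\Hcal),T\}$. If $\W(\Hcal)\ge2$, take
\[
w=\min\{\W(\Hcal)-1,\,T\},\qquad k=\bigl\lfloor\sqrt{T/w}\bigr\rfloor\ge\tfrac12\sqrt{T/w},\qquad n=kw.
\]
Then $nk\le T$, and $n\le\Ld_k(\Hcal)$ by Lemma~\ref{lem:struct}(iii), because $\AL_w(\Hcal)=\infty$. Hence $\Ms\ge\frac14\sqrt{wT}=\frac14\min\{\sqrt{(\W(\Hcal)-1)T},\,T\}$. These two estimates give the lower bound of Theorem~\ref{thm:real}.

\begin{proof}
Costs are integers, so some shattered tree has all leaves of cost at least $n$. Walk down from its root, taking the $1$-edge with probability $\frac1{k+1}$ independently at each step, and stop once the cost is at least $n$. This happens within $n$ steps, and at a leaf at the latest. For each edge taken, append a block of $k$ copies of its example to the stream. Pad the stream to length $T$ by repeating the last example. The result is realizable.

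Fix the learner's random bits, and condition on the walk up to a node where it has not yet stopped. The learner gets no feedback in the next block until it predicts $1$. Whether it predicts $1$ at all in this block therefore does not depend on the block's label. If it does, it errs at least once when the label is $0$. If it does not, it errs $k$ times when the label is $1$. Either way it makes at least $\frac{k}{k+1}$ mistakes in expectation, while the expected cost of the step is
\[
\frac{k}{k+1}\cdot1+\frac1{k+1}\cdot k=\frac{2k}{k+1}.
\]
Summing over the steps, the expected number of mistakes is at least half the expected cost of the walk, and so at least $n/2$. This remains true after averaging over the learner's bits. The stream is independent of those bits, so some fixed stream forces at least $n/2$ expected mistakes.
\end{proof}

\section{Agnostic Learnability}

\begin{theorem}[Agnostic Learnability]\label{thm:agn}
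If $d=\Ld(\Hcal)$ satisfies $1\le d\le T$, then
\[
\sqrt{dT/8}\le\Rs\le2\sqrt{dT\ln(eT/d)}.
\]
\end{theorem}

For $T\ge3$ we have $4\ln(eT/d)\le9\ln T$, so this implies the bound $3\sqrt{dT\ln T}$ of \citet{raman}. Appendix~\ref{app:range} treats the degenerate values of $d$ and $T$. The lower bound holds even under full information, and \citet{raman} quote it from \citet{bendavid}. For completeness we prove it in Appendix~\ref{app:low}.

\subsection{Exponential Weights on Cells}

Algorithm~\ref{alg:agn} partitions $\Hcal$ into \emph{cells} of hypotheses that agree on all instances seen so far. Each cell $V$ has a score $s(V)$, and its \emph{weight} is
\[
(T/d)^{\Ld(V)}\,e^{\eta s(V)}.
\]

\begin{algorithm}[ht]
\caption{Agnostic Apple Tasting}\label{alg:agn}
\KwIn{$\eta\in(0,1]$}
Start with the single cell $\Hcal$, of score $0$.

\For{$t=1,\dots,T$}{
Receive $x_t$. Split each cell $V$ into $V^0_{x_t}$ and $V^1_{x_t}$, both of score $s(V)$. Drop empty cells.

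Let $m_t$ be the fraction of the total weight now held by the cells that label $x_t$ by $1$.

Predict $\hat y_t=1$ with probability $p_t=\max\{m_t,\eta\}$.

If $\hat y_t=1$, observe $y_t$ and add $(2y_t-1)/p_t$ to the score of each cell that labels $x_t$ by $1$.
}
\end{algorithm}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:agn}}

Fix a stream and $h\in\Hcal$, and put $z_t=2y_t-1$. Since $\ind\{a\ne y_t\}=y_t-az_t$ for $a\in\{0,1\}$, the expected regret against $h$ equals $\sum_t z_t(h(x_t)-\E p_t)$. The score increment $g_t=z_t\hat y_t/p_t$ satisfies $\E_tg_t=z_t$, $\E_tg_t^2=1/p_t$ and $\eta g_t\le1$.

Let $Z_t$ be the total weight after round $t$, so that $Z_0=(T/d)^d$. When a cell splits in two, one part has smaller Littlestone dimension, by Lemma~\ref{lem:struct}(i) with $k=1$. Splitting therefore multiplies the total weight by at most $1+d/T$. Updating the scores then multiplies it by $1+m_t(e^{\eta g_t}-1)$. Using $\ln(1+u)\le u$, and $e^u\le1+u+u^2$ for $u\le1$, we get
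\[
\E_t\ln\frac{Z_t}{Z_{t-1}}
\ \le\ \frac dT+\eta\,\frac{m_t}{p_t}\,(p_tz_t+\eta)
\ \le\ \frac dT+\eta\,(p_tz_t+\eta).
\]
The last step holds because either $m_t=p_t$, or else $m_t<p_t=\eta$ and $p_tz_t+\eta\ge0$. The final cell containing $h$ has score $\sum_th(x_t)g_t$, so $\ln Z_T\ge\eta\sum_th(x_t)g_t$. Taking expectations and summing over the rounds,
\[
\eta\sum_{t=1}^Tz_th(x_t)\ \le\ \E\ln Z_T\ \le\ d\ln\frac Td+d+\eta\sum_{t=1}^Tz_t\,\E p_t+\eta^2T.
\]
The expected regret is thus at most $d\ln(eT/d)/\eta+\eta T$. Choose $\eta=\sqrt{(d/T)\ln(eT/d)}$, which is at most $1$ because $\ln(eu)\le u$. \qed

\section{Discussion and Open Questions}

The two sides of \eqref{eq:source} can be far apart when $T$ is small compared with $\AL_{\W(\Hcal)}(\Hcal)^2$. Lemmas~\ref{lem:up} and~\ref{lem:low} match at every horizon. With $\Lambda=\max_{k\in\N}\min\{\Ld_k(\Hcal),\lfloor T/k\rfloor\}$, they give
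\[
\Lambda/2\le\Ms\le2\Lambda+1.
\]
The first inequality is Lemma~\ref{lem:low}. For the second, assume $\Lambda<T$ and take $k=\lfloor T/(\Lambda+1)\rfloor$. Then $\lfloor T/k\rfloor>\Lambda$ forces $\Ld_k(\Hcal)\le\Lambda$, and $T/(k+1)<\Lambda+1$, so Lemma~\ref{lem:up} applies. This is a combinatorial counterpart of the trade-off bounds of \citet{hll-apple}.

\citet{raman} ask whether the logarithm in the agnostic upper bound can be removed. We do not settle this. In our proof it comes only from the initial weight $(T/d)^d$, which would be present under full information as well.

\begin{thebibliography}{99}

\bibitem[Antos et~al.(2011)]{antos}
A.~Antos, G.~Bart\'ok, and Cs.~Szepesv\'ari.
Non-trivial two-armed partial-monitoring games are bandits. arXiv:1108.4961, 2011.

\bibitem[Attias et~al.(2026)]{attias}
I.~Attias, S.~Hanneke, and A.~Ramaswami.
Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

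\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Balcan et~al.(2026)]{balcan}
M.-F. Balcan, A.~Blum, K.~Fragkia, Z.~Li, and D.~Sharma.
Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.

\bibitem[Ben-David et~al.(2009)]{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Chase and Mehalel(2025)]{chase}
Z.~Chase and I.~Mehalel.
Deterministic apple tasting. In \emph{COLT}, PMLR 291:888--923, 2025.

\bibitem[Daniely and Helbertal(2013)]{daniely}
A.~Daniely and T.~Helbertal.
The price of bandit information in multiclass online classification. In \emph{COLT}, 2013. arXiv:1302.1043.

\bibitem[Devale et~al.(2026)]{devale}
T.~Devale, R.~Phillips, and A.~Ramaswami.
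Self-directed apple tasting. arXiv:2611.06677, 2026.

\bibitem[Filmus et~al.(2023)]{filmus}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023. arXiv:2302.13849.

\bibitem[Helmbold et~al.(2000a)]{hll-apple}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
Apple tasting. \emph{Information and Computation}, 161(2):85--139, 2000.

\bibitem[Helmbold et~al.(2000b)]{hll-linear}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
On-line learning with linear loss constraints. \emph{Information and Computation}, 161(2):140--171, 2000.

\bibitem[Littlestone(1988)]{littlestone}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Raman et~al.(2024)]{raman}
V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari.
Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, PMLR 247:4358--4380, 2024. We use the numbering of arXiv:2310.19064.

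\end{thebibliography}

\appendix

\section{Proof of the Lower Bound in Theorem \ref{thm:agn}}\label{app:low}

This is the argument of \citet{bendavid}, with block lengths chosen so that $d$ need not divide $T$. Take $n_1,\dots,n_d\in\N$ that differ by at most one and sum to $n=\lfloor(T+d)/2\rfloor$. Walk down a shattered complete tree of depth $d$. At step $j$, present the current instance $2n_j-1$ times with independent uniform labels, and then follow the majority label. This takes $2n-d\in\{T-1,T\}$ rounds. If a round remains, repeat the last instance with its majority label.

In expectation, any learner errs on half of each block. A hypothesis consistent with the path makes $|S_j|/2$ fewer errors than that on block $j$, where $S_j$ is a sum of $2n_j-1$ independent uniform signs. It is also correct on the extra round. The standard formula for the mean distance of a simple random walk, together with $\binom{2m}{m}\ge4^m/(2\sqrt m)$, gives
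\[
\E|S_j|=2n_j\binom{2n_j}{n_j}4^{-n_j}\ge\sqrt{n_j}.
\]
For $i\ne j$ we have $\sqrt{n_in_j}\ge\min\{n_i,n_j\}\ge(n_i+n_j-1)/2$, and so
\[
\Bigl(\sum_{j=1}^d\sqrt{n_j}\Bigr)^2\ge dn-\frac{d(d-1)}2\ge\frac{dT}2.
\]
Hence some fixed stream forces expected regret at least $\frac12\sqrt{dT/2}=\sqrt{dT/8}$. \qed

\section{Degenerate Parameters in the Agnostic Setting}\label{app:range}

\citet{raman} state $\sqrt{dT/8}\le\Rs\le3\sqrt{dT\ln T}$ with no restriction on $d=\Ld(\Hcal)$ or $T$. We check that each inequality is covered wherever it is true. If $d=0$, then $|\Hcal|=1$ and $\Rs=0$, so both hold. Now let $d\ge1$.

Theorem~\ref{thm:agn} gives the upper bound for $T\ge\max\{d,3\}$. If $T=2$ or $d>T\ge2$, the bound exceeds $T$ and is trivial. For $T=1$ it fails, since Lemma~\ref{lem:low} gives regret at least $1/2$.

Theorem~\ref{thm:agn} gives the lower bound for $d\le T$. If $T<d\le2T$, then Lemma~\ref{lem:low} with $k=1$ gives $\Rs\ge T/2\ge\sqrt{dT/8}$. For $d>2T$ it fails, since guessing uniformly at random has regret at most $T/2$.

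\end{document}
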